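# What Stochastic Dominance Guarantees for Top-K Screening in Two-Stage Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage randomized controlled trial (RCT) samples each of $n$ treatments $m$ times, keeps a few, and uses fresh data to certify a lower bound on one of their effects. Cortes-Gomez, Raman, Singh and Wilder state that keeping the largest empirical means is optimal whenever the outcome distributions are ordered by stochastic dominance. We show that this fails at every sample size, and we determine what dominance does guarantee. For outcomes in $[0,1]$ and a second stage at least as large as the first, the worst-case gain from keeping some other fixed set of $k$ ranks is $\min\{n/m,\,m^{-1/2}\}$, up to logarithmic factors, for large $n$ and $m$. For outcomes on a fixed, equally spaced scale with probabilities bounded away from zero, any policy based on the empirical means gains at most $Cn^2e^{-cm}$. For a finite, stochastically ordered family with full support on such a scale, that gain is zero on all instances for all large $m$ if and only if every exponential tilt strictly preserves the order of the means. The last result rests on an exact characterization of the likelihood ratio order between high convolution powers.

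## 1 Introduction

Trials with many treatments often begin with a screening stage. The experimenter samples all arms equally, drops most of them, and spends the remaining budget on the survivors. Cortes-Gomez et al. [1] judge such a design by its *certificate*, the lower confidence bound reported for the best survivor. The obvious screening rule is a *top-k policy*, which keeps the arms with the largest empirical means.

Section 3.1 of [1] states that a top-k policy is optimal as soon as the outcome distributions are ordered by first-order stochastic dominance. This would reduce the design problem to the choice of $k$, under a nonparametric assumption. The argument, however, conditions on the ranks of the other arms, and stochastic dominance does not survive that conditioning. Example 1 below shows that the statement fails for outcomes with three levels, at every sample size.

We ask how much can be gained by keeping arms other than the leaders when the arms are stochastically ordered. With no ordering, the gain can be of order $m^{-1/2}$, a constant fraction of a first-stage standard error. Under the classical likelihood ratio assumption, it is zero.

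We give three results for the ground between these cases.

1. For outcomes in $[0,1]$ and a second stage at least as large as the first, the worst-case gain of a fixed set of ranks is $\min\{n/m,m^{-1/2}\}$ up to logarithms, for large $n$ and $m$ (Theorem 1). Dominance therefore starts to help when the first-stage budget $nm$ passes roughly $n^3$.
2. On a fixed, equally spaced scale with probabilities bounded below, dominance makes top-k exponentially close to optimal among all policies based on empirical means (Theorem 2).
3. For finite families with full support on such a scale, we characterize exact optimality among those policies in large samples (Theorems 3 and 4). The condition is the positivity of one polynomial for each pair of distributions.

### 1.1 Related work

The optimality of selecting the leaders goes back to Bahadur and Goodman [2], Lehmann [3] and Eaton [4]. Gupta and Miescke [5] treat multistage procedures. These results assume a monotone likelihood ratio or a closely related rearrangement property. Our Lemma 1 is their exchange argument with an error term. It is known that leaders can be worse than lower-ranked candidates without such an assumption; see, for example, Denrell and Liu [6]. We know of no earlier rates for this effect under stochastic dominance. A separate literature chooses the best subset when the distribution of each candidate is known [7, 8].

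The likelihood ratio order is preserved by convolution for log-concave distributions [9], but not in general. Large-sample versions of other orders have been characterized, namely stochastic dominance by Aubrun and Nechita [10] and the Blackwell order by Mu, Pomatto, Strack and Tamuz [11]. Those characterizations hold up to closure or for generic pairs. Theorem 3 treats the likelihood ratio order on a finite scale, with no log-concavity or genericity assumption. Its condition is a strict, two-sided form of the Laplace transform ratio order of Shaked and Wong [12]. Necessity of the condition is elementary, and the new part is sufficiency.

We use two further ideas from earlier work. Lemma 4 adapts the tilting and Fourier method with which Odlyzko and Richmond [13] proved log-concavity of high convolution powers. Theorem 1 uses Sakhanenko's Gaussian coupling [14].

## 2 Introducing the Gain over Top-K

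### 2.1 Problem Formulation

An instance consists of $n$ outcome distributions $D_1,\dots,D_n$ on $[0,1]$, with means $\mu_1,\dots,\mu_n$. We write $P\succeq Q$ if $P((t,\infty))\ge Q((t,\infty))$ for all $t$. Unless stated otherwise, we make the assumption of [1].

**Assumption 1.** $D_1\succeq D_2\succeq\dots\succeq D_n$.

The first stage has budget $s_1=nm$ and draws $m$ independent outcomes from each arm. Let $S_i$ be their sum for arm $i$. Arms are ranked by decreasing $S_i$, with ties broken at random.

A policy $\pi$ then keeps a nonempty set $A$ of arms. The second stage has budget $s_2\ge n$ and draws $\lfloor s_2/|A|\rfloor$ fresh outcomes from each kept arm, with average $\bar Y_i$. As in [1], the objective is the expected certificate
$$
f(\pi)=\mathbb E\,V(\pi),\qquad V(A)=\mathbb E\max_{i\in A}\bar Y_i-w(|A|).
$$
The width used in [1] is $w(k)=\sqrt{k\log(2/\delta)/(2s_2)}$. Our theorems hold for every function $w$, including widths corrected for multiplicity. Since independent sums preserve dominance,
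$$
0\le V(A\cup\{i\})-V(A\cup\{j\})\le1\qquad\text{for } i<j,\quad i,j\notin A. \tag{1}
$$

A policy may be randomized and may know the list of distributions. It must not know which arm has which distribution, since screening would then be unnecessary. We enforce this by presenting the arms in a uniformly random order.

**Definition 1 (Gain).** The *top-k counterpart* $\pi^{\rm top}$ of $\pi$ keeps the $|\pi|$ highest-ranked arms, for each realization of the first stage. The *gain* of $\pi$ is $\Gamma(\pi)=f(\pi)-f(\pi^{\rm top})$.

Lemma 2 of [1] asserts that $\Gamma(\pi)\le0$ for every policy. We distinguish policies by what they observe.

**Definition 2 (Rank and mean policies).** A *rank policy* keeps the arms whose ranks lie in a fixed set $J\subseteq[n]$. A *mean policy* is any policy that uses the first stage only through the empirical means. The number of arms it keeps may depend on those means.

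### 2.2 Misleading pairs

A worse arm will sometimes outscore a better one. This gives a competing policy an advantage only if the inverted order is also the more likely explanation of the two scores.

**Lemma 1.** *Let the arms have independent scores $X_1,\dots,X_n$, with densities $p_1,\dots,p_n$ relative to a common measure. Call a pair $i<j$ misleading if*
$$
X_j>X_i\quad\text{and}\quad p_i(X_j)\,p_j(X_i)<p_i(X_i)\,p_j(X_j).
$$
*For every set function $V$ satisfying (1) and every policy that sees only the scores,*
$$
\mathbb E V(\pi)-\mathbb E V(\pi^{\rm top})\le\sum_{i<j}\Pr(i,j\text{ is misleading}),
$$
*where $\pi^{\rm top}$ ranks by score.*

Gaussian scores with a common variance and ordered means have no misleading pairs. The same holds for sums of Bernoulli outcomes. The conclusion of [1] is therefore correct for the two families it gives as examples.

## 3 Bounding the Gain under Stochastic Dominance

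We first allow arbitrary bounded outcomes and then turn to ordinal scales. All proofs are in Section 6.

### 3.1 Bounded Outcomes

Let $\Gamma^*(n,m,s_2)$ be the supremum of $\Gamma(\pi)$ over all rank policies and all instances satisfying Assumption 1.

**Theorem 1.** *There are absolute constants $c,C,n_0>0$ such that, for all $n,m\ge n_0$ and $s_2\ge nm$,*
$$
\frac{c}{\sqrt{\log n}}\,\min\Big\{\frac nm,\frac1{\sqrt m}\Big\}\;\le\;\Gamma^*(n,m,s_2)\;\le\;C\log^2(nm)\,\min\Big\{\frac nm,\frac1{\sqrt m}\Big\}.
$$
*The upper bound holds for all $n\ge3$ and $m\ge1$. The lower bound is attained by a policy that keeps two arms.*

For a fixed number of arms, dominance thus reduces the possible gain from order $m^{-1/2}$ to at most $m^{-1}$, up to logarithms. No smoothness or lower bound on the variances is needed.

The upper bound starts from the fact that stochastically ordered arms with close means have close variances. The competitive arms therefore resemble Gaussians with a common variance, for which top-k is optimal. The difficulty is that a small approximation error can reorder many ranks. We show that only the near-ties involving one arm need to be counted.

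For the lower bound, we place the sums of good and bad arms on interleaved lattices. The middle of the ranking then alternates between blocks of good arms and blocks of bad arms. Two ranks one block apart almost always include a good arm, while the two leaders are both bad about a quarter of the time.

### 3.2 Ordinal Outcomes

The lower bound above needs arms with different supports. In many trials all arms are scored on one scale. We call a distribution *ordinal* if its support is exactly $\{0,1/d,\dots,1\}$, for a fixed integer $d\ge1$.

**Theorem 2.** *For every $d\ge1$ and $\alpha>0$ there are $c,C>0$ with the following property. Suppose that Assumption 1 holds and that all arms are ordinal, with probability at least $\alpha$ on each level. Then every mean policy satisfies*
$$
\Gamma(\pi)\le Cn^2e^{-cm}.
$$

The constants do not depend on the gaps between the means. The bound covers instances with gaps of order $m^{-1/2}$ or smaller, on which the ranking is wrong with constant probability. By averaging, it also holds under any exchangeable prior on such instances. The Bayes-optimal mean policy is then within $Cn^2e^{-cm}$ of a top-k policy.

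### 3.3 Characterizing Exact Optimality

Number the levels $0,\dots,d$, and identify an ordinal distribution $P$ with its generating polynomial $P(z)=\sum_jp_jz^j$. The coefficients of $P(z)^m$ give the law of the sum of $m$ draws. For ordinal $P$ and $Q$, the likelihood ratio of that sum is
$$
\Lambda_m(s)=\frac{[z^s]P(z)^m}{[z^s]Q(z)^m},\qquad 0\le s\le md .
$$

**Definition 3 (Tilt dominance).** $P$ *tilt-dominates* $Q$ if $P'(z)Q(z)-P(z)Q'(z)>0$ for all $z>0$.

The exponential tilt of $P$ with weights proportional to $p_jz^j$ has mean $zP'(z)/P(z)$. Tilt dominance therefore says that $P$ has a strictly larger mean than $Q$ after every common tilt.

**Theorem 3.** *For distinct ordinal distributions $P$ and $Q$, the following are equivalent.*

1. *$\Lambda_m$ is nondecreasing for some $m\ge1$.*
2. *$\Lambda_m$ is nondecreasing for all sufficiently large $m$.*
3. *$P$ tilt-dominates $Q$.*

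Theorem 3 does not use Assumption 1. Together with Lemma 1, it identifies what must be added to that assumption.

**Theorem 4.** *Let $\mathcal D$ be a finite family of ordinal distributions, totally ordered by $\succeq$.*

1. *Suppose that $P$ tilt-dominates $Q$ for all distinct $P\succeq Q$ in $\mathcal D$. Then there is an $m_0$, depending only on $\mathcal D$, such that $\Gamma(\pi)\le0$ for all $m\ge m_0$, all instances with distributions from $\mathcal D$, and all mean policies.*
2. *Otherwise, there is a two-arm instance from $\mathcal D$ on which, for every $m\ge1$, some mean policy has $\Gamma(\pi)>0$.*

## 4 Examples

**Example 1: no top-k policy is optimal.** Take two arms on $\{0,\frac12,1\}$, with
$$
P=(\tfrac13,\tfrac13-\epsilon,\tfrac13+\epsilon)\;\succeq\;Q=(\tfrac13,\tfrac13,\tfrac13),\qquad 0<\epsilon<\tfrac13.
$$
For every $m$ we have $\Lambda_m(0)=1>1-3\epsilon=\Lambda_m(1)$. Consider the policy that keeps only the leader, except that it keeps only the other arm when the two sums are $0$ and $\frac12$. Its gain is $\frac32\epsilon^2m\,9^{-m}$. The decay in Theorem 2 therefore cannot be faster than exponential.

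Now use the width of [1], with $\delta\le0.1$, $s_2$ even and $\epsilon=0.01/\sqrt{s_2}$. Outcomes have variance at most $\frac14$, so keeping both arms is worth at most $\mu_P+0.5/\sqrt{s_2}-w(2)$. Keeping either arm alone is worth at least $\mu_P-0.005/\sqrt{s_2}-w(1)$. This is larger, because $w(2)-w(1)>0.506/\sqrt{s_2}$. The best top-k policy thus always keeps one arm. The policy above beats every top-k policy, including those that choose $k$ from the data.

**Example 2: optimality can appear as the sample grows.** On four levels, let $Q$ be uniform and let $P=(0.1,0.3,0.2,0.4)$. Then $P\succeq Q$, and $\Lambda_1$ is not monotone, so top-k can be beaten when $m=1$. However,
$$
P'Q-PQ'=(1+z+4z^2+z^3+z^4)/20 .
$$
By Theorem 4, no mean policy beats its top-k counterpart once $m$ is large.

**Example 3: the restrictions are needed.** In each case below, a policy that keeps one arm gains a positive multiple of $m^{-1/2}$ as $m\to\infty$. We write $\Phi$ for the standard normal distribution function.

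*(a) Rank policies without dominance.* Take one arm with constant outcome $\frac12+0.1/\sqrt m$ and two $\mathrm{Ber}(\frac12)$ arms. Let $u=\Phi(0.2)<\frac23$. The best arm ranks first with probability tending to $u^2$, and second with probability tending to $2u(1-u)>u^2$.

*(b) Mean policies without a common scale.* Let $\eta=1/(2m+1)$. Take the arms $\eta+(1-\eta)\mathrm{Ber}(\frac12+m^{-1/2})$ and $(1-\eta)\mathrm{Ber}(\frac12)$. They are stochastically ordered. Their sums have disjoint supports, so a mean policy always finds the better arm. The leader is the worse arm with probability tending to $\Phi(-\sqrt2)$.

*(c) Policies that see individual outcomes.* In Example 1, take $\epsilon=m^{-1/2}$. The leader is the better arm with probability tending to $\Phi(\sqrt3/2)$. Rescoring the three levels as $0,-1,1$ raises this limit to $\Phi(\sqrt3)$.

## 5 Conclusion and Limitations

Stochastic dominance does not make top-k screening optimal. Against fixed sets of ranks, and with $s_2\ge s_1$, it makes the loss small relative to $m^{-1/2}$ once the first stage is much larger than $n^3$. On a common ordinal scale with probabilities bounded below, it makes the loss against all mean policies exponentially small. For finite ordinal families, exact optimality against mean policies in large samples is equivalent to tilt dominance.

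The bounds in Theorem 1 differ by logarithmic factors, and its lower bound compares policies that keep the same number of arms. We have not optimized constants or given an explicit bound on $m_0$. Theorems 2–4 need equally spaced levels and full support. Finally, Example 3(c) shows that an experimenter who knows the outcome family may do better by ranking on a statistic other than the mean.

## 6 Proofs

### 6.1 Proof of Lemma 1

Let $\tau(u)$ be the arm presented in position $u$, and let $x_u$ be its score. Condition on $x$, on the policy's randomness and on the tie-breaking. The posterior of $\tau$ is $\rho(\tau)\propto\prod_up_{\tau(u)}(x_u)$.

We can pass from the positions kept by $\pi$ to those kept by $\pi^{\rm top}$ through disjoint exchanges. Each exchange inserts a position $u$ and removes a position $u'$ with $x_u\ge x_{u'}$.

Fix one exchange. Pair each $\tau$ having $\tau(u)=i<j=\tau(u')$ with the assignment $\tau'$ that transposes these two arms. By (1), the exchange changes $V$ by some $g\in[0,1]$ under $\tau$ and by $-g$ under $\tau'$. The pair contributes
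$$
g\,(\rho(\tau)-\rho(\tau'))\ge-\rho(\tau')\,\mathbf 1\{\rho(\tau)<\rho(\tau')\}.
$$
If $\rho(\tau)<\rho(\tau')$, then $x_u>x_{u'}$ and the pair $i,j$ is misleading under $\tau'$. So the exchange loses at most the posterior probability that the arms in positions $u,u'$ form a misleading pair. Sum over the disjoint exchanges and take expectations. ∎

### 6.2 Proof of the upper bound in Theorem 1

We use the following special case of Sakhanenko's theorem [14].

**Lemma 2.** *There is an absolute constant $c_0>0$ such that any sum $S$ of independent $[0,1]$-valued variables can be coupled with a standard normal $Z$ so that*
$$
\mathbb E\exp\big(c_0\,|S-\mathbb ES-\sqrt{\operatorname{Var}S}\,Z|\big)\le2+\operatorname{Var}S .
$$

We also need to count near-ties with an arm that is chosen after seeing the ranking.

**Lemma 3.** *Let $G_1,\dots,G_n$ be independent Gaussians with arbitrary means $a_i$ and common variance $v>0$. Let the index $I$ be a function of their ranking. For every $h>0$,*
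$$
\mathbb E\,\#\{i\ne I:|G_i-G_I|\le h\}\le hn/\sqrt v .
$$

*Proof.* On each cone of $\mathbb R^n$ where the ranking is constant, so is $I$. On that cone define the bounded Lipschitz vector field
$$
B_i(x)=\max\{-h,\min\{h,x_i-x_I\}\}.
$$
Its divergence is $\#\{i\ne I:|x_i-x_I|\le h\}$ almost everywhere. On a wall $x_i=x_j$ we have $B_i=B_j$, so the field is tangent to the wall. Integration by parts against the Gaussian density therefore has no boundary term. Summing over the cones, the expected count equals $v^{-1}\mathbb E\sum_iB_i(G)(G_i-a_i)$, which is at most $hn/\sqrt v$. ∎

**Step 1: a Gaussian model with common variance.** Fix $J$ with $|J|=k$. Put
$$
\lambda=\log(nm)\ge1,\quad a_i=m\mu_i,\quad \Delta_i=a_1-a_i,\quad v_i=\operatorname{Var}S_i,\quad v=v_1 .
$$
By dominance, the second moment of $D_1$ exceeds that of $D_i$ by an amount in $[0,2(\mu_1-\mu_i)]$. The difference $\mu_1^2-\mu_i^2$ lies in the same interval. Hence
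$$
|v_i-v|\le2\Delta_i. \tag{2}
$$

Draw $\lfloor s_2/k\rfloor\ge m$ second-stage outcomes for every arm, whether or not it is kept, and set $T_i=m\bar Y_i$. Couple each $S_i$ with a normal $Z_i$ by Lemma 2, independently across arms and independently of $T$. Set $G_i=a_i+\sqrt v\,Z_i$.

Bernstein's inequality, Lemma 2 and a union bound give an event $\mathcal E$ of probability at least $1-1/m$ on which, for all $i$,
$$
|S_i-a_i|,\ |T_i-a_i|\le C(\sqrt{v_i\lambda}+\lambda),\qquad |Z_i|\le C\sqrt\lambda,\qquad |S_i-a_i-\sqrt{v_i}Z_i|\le C\lambda .
$$
Let $R=C_1(\sqrt{v\lambda}+\lambda)$, with $C_1$ a sufficiently large absolute constant. By (2) and the AM–GM inequality, on $\mathcal E$ we have
$$
|S_i-a_i|,\ |T_i-a_i|,\ |G_i-a_i|\le R+\Delta_i/2. \tag{3}
$$
If $v>0$, then $|\sqrt{v_i}-\sqrt v|\le2\Delta_i/\sqrt v$, so on $\mathcal E$ we also have
$$
|S_i-G_i|\le C_1\lambda+C_1\Delta_i\sqrt{\lambda/v}. \tag{4}
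$$

**Step 2: localization.** Let $A_S(J)$ and $A_G(J)$ be the sets of arms with ranks in $J$ under the scores $S$ and $G$. Let $U$ and $U'$ be the maxima of $T_i$ over $A_S(J)$ and $A_S([k])$. Then $m\Gamma=\mathbb E(U-U')$.

On $\mathcal E$, (3) gives $U\le a_1+R$. The first-stage leader $i$ has $S_i\ge S_1$, so $\Delta_i\le4R$ and hence $U'\ge a_1-7R$. Clipping $U$ and $U'$ to $[a_1-7R,\,a_1+R]$, and using $m\Pr(\mathcal E^c)\le1$, gives
$$
m\Gamma\le1+\int_{a_1-7R}^{a_1+R}\big[\Pr(U>t)-\Pr(U'>t)\big]\,dt\le1+8R. \tag{5}
$$
Since $v\le m/4$, this proves $\Gamma\le C\lambda/\sqrt m$. It also proves $m\Gamma=O(\lambda^2)$ when $v\le K\lambda^3$, for any absolute constant $K$. It remains to treat $v>K\lambda^3$.

Call an arm *near* if $\Delta_i\le60R$. We now have $R\le2C_1\sqrt{v\lambda}$. By (4), near arms satisfy $|S_i-G_i|\le L:=(C_1+120C_1^2)\lambda$ on $\mathcal E$. Choose $K$ large enough that
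$$
L\le R\qquad\text{and}\qquad120LR\le v .
$$
Put $\beta=a_1-29R$. By (3), all other arms have $S_i,G_i<\beta$ on $\mathcal E$. Thus, on $\mathcal E$,
$$
|\max(S_i,\beta)-\max(G_i,\beta)|\le L\quad\text{for all }i. \tag{6}
$$

Fix $t$ in the range of (5), and let $H=\{i:T_i>t\}$. This set is independent of $(S,G)$. On $\mathcal E$, (3) shows that every $i\in H$ has $\Delta_i\le16R$. Such an arm is near, and it satisfies $S_i,G_i\ge\beta+4R$.

**Step 3: moving the rank policy to the Gaussian model.** Suppose that $\mathcal E$ holds and that $A_S(J)$ meets $H$ while $A_G(J)$ does not. Let $i\in H$ have $S$-rank $r\in J$, and let $j\notin H$ be the arm with $G$-rank $r$. Order statistics are 1-Lipschitz in the maximum norm, so (6) gives $G_j>\beta$ and $|G_j-S_i|\le L$. Hence $j$ is near, and the event
$$
\mathcal B_{ij}=\{A_G(J)\cap H=\emptyset,\ \ j\in A_G(J),\ \ |G_i-G_j|\le2L\}
$$
occurs.

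Condition on $H$, and fix near arms $i\in H$ and $j\notin H$. Transposing coordinates $i$ and $j$ maps $\mathcal B_{ij}$ into the event
$$
\{A_G(J)\cap H=\{i\},\ \ |G_i-G_j|\le2L\}.
$$
On $\mathcal B_{ij}$, this changes the Gaussian density by a factor of at most $\exp(2L|a_i-a_j|/v)\le e$.

Let $I$ be the element of $A_G(J)\cap H$ when that set is a singleton, and let $I=1$ otherwise. Given $H$, this is a function of the ranking of $G$. Lemma 3 gives
$$
\sum_{i,j}\Pr(\mathcal B_{ij}\mid H)\le e\,\mathbb E\big[\#\{j\ne I:|G_j-G_I|\le2L\}\,\big|\,H\big]\le2eLn/\sqrt v,
$$
where the sum is over near arms $i\in H$ and $j\notin H$. Therefore
$$
\Pr(U>t)\le\Pr(A_G(J)\cap H\ne\emptyset)+2eLn/\sqrt v+1/m. \tag{7}
$$

**Step 4: comparing in the Gaussian model.** The set function $A\mapsto\Pr(A\cap H\neq\emptyset)$ satisfies (1), and the scores $G$ have no misleading pairs. By Lemma 1,
$$
\Pr(A_G(J)\cap H\ne\emptyset)\le\Pr(A_G([k])\cap H\ne\emptyset). \tag{8}
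$$

**Step 5: moving top-k back.** Suppose that $\mathcal E$ holds and that some $i\in H$ lies in $A_G([k])\setminus A_S([k])$. Then some $j$ lies in $A_S([k])\setminus A_G([k])$. Since $S_j\ge S_i>\beta$, arm $j$ is near, and $G_j\ge G_i-2L$. So the $k$th and $(k+1)$st largest coordinates of $G$ are within $2L$ of each other. Apply Lemma 3, with $I$ the arm of $G$-rank $k$, to get
$$
\Pr(A_G([k])\cap H\ne\emptyset)\le\Pr(U'>t)+2Ln/\sqrt v+1/m. \tag{9}
$$

Substituting (7)–(9) into (5) gives
$$
m\Gamma\le1+8R\,\big(8Ln/\sqrt v+2/m\big)\le Cn\lambda^{3/2}.
$$
Together with the two bounds from Step 2, this proves the upper bound. ∎

### 6.3 Proof of the lower bound in Theorem 1

Let $N$ be the largest even integer at most $\min\{n,\sqrt m\}$. It is enough to build an $N$-arm instance with gain of order $N/(m\sqrt{\log N})$. Indeed, we can then map outcomes by $x\mapsto(1+x)/2$, which halves the gain, and add $n-N$ arms with constant outcome $0$. These arms always rank last.

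All limits below are as $N\to\infty$, uniformly over $m\ge N^2$ and $s_2\ge Nm$.

**The instance.** Set
$$
\epsilon=10^{-2},\quad b=10^4,\quad \kappa=\frac{N^2}{8\pi b^2},\quad \gamma=\frac{\epsilon\sqrt\kappa}{m\sqrt{\log N}},\quad \eta=\frac1{2m+1}.
$$
Choose $p<1/4$ with $mp(1-p)=\kappa$. Take $N/2$ *good* arms with outcomes $\eta+(1-\eta)\mathrm{Ber}(p+\gamma)$, and $N/2$ *bad* arms with outcomes $(1-\eta)\mathrm{Ber}(p)$. Assumption 1 holds, and the two means differ by at least $\gamma$.

An arm with $y$ successes has sum $(1-\eta)(y+\frac12)$ if it is good and $(1-\eta)y$ if it is bad. The success counts of bad arms have variance $\kappa$. Those of good arms have variance $\kappa+o(\sqrt\kappa)$, and their mean is larger by $m\gamma=o(\sqrt\kappa)$.

**The two leaders.** By Lemma 2 there are independent standard normals $Z_i$ such that, with probability $1-o(1)$, every arm satisfies
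$$
\frac{S_i/(1-\eta)-mp}{\sqrt\kappa}=Z_i+\frac{\epsilon\,\mathbf 1\{i\text{ is good}\}}{\sqrt{\log N}}+O\Big(\frac{\log N}N\Big).
$$
Let $Z_{(1)}>Z_{(2)}>\cdots$ be the order statistics. The two largest belong to bad arms with probability tending to $\frac14$, independently of their values. If also $Z_{(2)}-Z_{(3)}>2\epsilon/\sqrt{\log N}$, those two arms are the leaders whenever the display holds.

By the classical limit law for normal extremes, $\sqrt{2\log N}\,(Z_{(2)}-Z_{(3)})$ converges in distribution to an exponential variable of rate 2. Hence, for large $N$,
$$
\Pr(\text{both leaders are bad})\ge\tfrac14e^{-4\sqrt2\,\epsilon}-o(1)\ge0.23. \tag{10}
$$

**Two middle ranks.** Let $\xi_y$ and $\zeta_y$ be the numbers of good and bad arms with $y$ successes. In the ranking, the block of $\zeta_y$ bad arms is followed immediately by the block of $\xi_{y-1}$ good arms.

Call a rank $r$ a *failure* if neither rank $r$ nor rank $r+b$ holds a good arm. The bad block with $y$ successes contains at most
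$$
(\zeta_y-b)_++(b-\xi_{y-1})_+
$$
failures.

Let $W=\{y:|y-mp|\le\epsilon\sqrt\kappa\}$. We have $(N/2)/\sqrt{2\pi\kappa}=b$. By the binomial local limit theorem, for large $N$ and all $y\in W$, both $\mathbb E\zeta_y$ and $\mathbb E\xi_{y-1}$ lie within $\epsilon b$ of $b$. Their variances are at most $2b$. Each such bad block therefore contains at most $2(\epsilon b+\sqrt{2b})<5\epsilon b$ failures in expectation.

Since $|W|\le2\epsilon\sqrt\kappa+1$ and $b\sqrt\kappa<N/5$, these blocks contain at most $2\epsilon^2N+O(1)$ failures in expectation altogether.

The fractions of arms whose counts lie above and below $W$ both converge in probability to $1-\Phi(\epsilon)<\frac12-\frac\epsilon4$. So with probability $1-o(1)$, every rank within $\epsilon N/4$ of $N/2$ holds an arm whose count is in $W$. Averaging over these $\epsilon N/2+O(1)$ ranks gives a fixed $r$ with
$$
\Pr(r\text{ is a failure})\le4\epsilon+o(1)\le0.05. \tag{11}
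$$

**The gain.** Take $J=\{r,r+b\}$. Each second-stage average has standard deviation $O(\sqrt{\kappa/N}/m)=o(\gamma)$. For any two arms, $\mathbb E\max\bar Y_i$ therefore lies between $\max\mu_i$ and $\max\mu_i+o(\gamma)$. By (10) and (11),
$$
\Gamma\ge(0.18-o(1))\,\gamma,
$$
which has the required order. ∎

### 6.4 The likelihood ratio of a sum

From here on, ordinal outcomes take the values $0,\dots,d$. Let $P$ and $Q$ have all probabilities at least $\alpha$, and put $M_{jl}=p_lq_j-p_jq_l$. Expanding the products gives
$$
z\,(P'Q-PQ')(z)=\sum_{j<l}(l-j)\,M_{jl}\,z^{j+l}. \tag{12}
$$

For $t\in[0,1]$ let $F=(1-t)Q+tP$. Let $g_s$ and $c_s$ be the coefficients of $F^m$ and $F^{m-1}$, taken to be zero outside their ranges. For $0\le s<md$ put
$$
N_{jl}=c_{s+1-l}\,c_{s-j}-c_{s-l}\,c_{s+1-j}.
$$
With $h_j=p_j-q_j$, we have $g_s=\sum_j(q_j+th_j)c_{s-j}$ and $\partial_tg_s=m\sum_lh_lc_{s-l}$. Since $N_{jl}$ is antisymmetric,
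$$
g_s\,\partial_tg_{s+1}-g_{s+1}\,\partial_tg_s=m\sum_{j,l}h_l(q_j+th_j)N_{jl}=m\sum_{j<l}M_{jl}N_{jl}.
$$
Integrating $\partial_t\log(g_{s+1}/g_s)$ yields
$$
\log\frac{\Lambda_m(s+1)}{\Lambda_m(s)}=\int_0^1\frac m{g_sg_{s+1}}\sum_{j<l}M_{jl}N_{jl}\,dt. \tag{13}
$$
The next lemma shows that the sum in (13) is, term by term, nearly proportional to the sum in (12).

**Lemma 4.** *For every $\theta>0$ there is an $s_0=s_0(d,\alpha,\theta)\ge1$ with the following property. Let $s_0\le s\le(m-1)d-s_0$ and $t\in[0,1]$, and let $z>0$ solve $(m-1)zF'(z)/F(z)=s$. Then there is a $K>0$, not depending on $j$ or $l$, such that for all $0\le j<l\le d$,*
$$
N_{jl}=K\,(l-j)\,z^{j+l}(1+e_{jl}),\qquad|e_{jl}|\le\theta .
$$

*Proof.* Let $\nu$ be the tilt of $F$ by $z$. The sum of $m-1$ draws from $\nu$ has probabilities $u_y=c_yz^y/F(z)^{m-1}$ and mean $s$. Let $\sigma^2$ be its variance, and let $\phi$ be the characteristic function of the centered sum.

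Suppose that $z\le1$. Then $\nu_0\nu_1\ge\alpha^2z$ and $1-\nu_0\le z/\alpha$. So $\nu_0\nu_1$, the mean of $\nu$ and the variance of $\nu$ are all comparable to $z$, with constants depending only on $d$ and $\alpha$. The characteristic function of $\nu$ has squared modulus at most $1-2\nu_0\nu_1(1-\cos\omega)$. The case $z\ge1$ is symmetric under $j\mapsto d-j$. Thus, for some $c'=c'(d,\alpha)>0$,
$$
\sigma^2\ge c'\min\{s,(m-1)d-s\},\qquad|\phi(\omega)|\le e^{-c'\sigma^2\omega^2}\quad\text{for }|\omega|\le\pi. \tag{14}
$$

We have $N_{jl}=F(z)^{2m-2}z^{j+l-2s-1}\widetilde N_{jl}$, where $\widetilde N_{jl}=u_{s+1-l}u_{s-j}-u_{s-l}u_{s+1-j}$. Fourier inversion and symmetrization give
$$
\widetilde N_{jl}=\frac1{8\pi^2}\iint_{[-\pi,\pi]^2}\phi(\omega)\phi(\omega')\big(e^{\mathrm i(l\omega+j\omega')}-e^{\mathrm i(j\omega+l\omega')}\big)\big(e^{-\mathrm i\omega}-e^{-\mathrm i\omega'}\big)\,d\omega\,d\omega' .
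$$

Take any sequence of $(F,m,s)$ with $\min\{s,(m-1)d-s\}\to\infty$. By (14), $\sigma\to\infty$. The summands are bounded, so $\phi(x/\sigma)\to e^{-x^2/2}$ by the Lindeberg theorem.

Substitute $\omega=x/\sigma$ and $\omega'=x'/\sigma$. The product of the last two factors, multiplied by $\sigma^2$, tends to $(l-j)(x-x')^2$ and is bounded in modulus by that limit. By (14) and dominated convergence,
$$
\sigma^4\widetilde N_{jl}\to\frac{l-j}{8\pi^2}\iint(x-x')^2e^{-(x^2+x'^2)/2}\,dx\,dx'=\frac{l-j}{2\pi}.
$$
The sequence was arbitrary, so the convergence is uniform. Take $K=F(z)^{2m-2}z^{-2s-1}/(2\pi\sigma^4)$. ∎

### 6.5 Proof of Theorem 2

Consider two arms $P\succeq Q$, with means $\mu_P\ge\mu_Q$ on the scale $0,\dots,d$. Under a monotone coupling, the two outcomes differ by at least 1 whenever they differ. Hence $\sum_j|h_j|\le2(\mu_P-\mu_Q)$. Since $M_{jl}=h_lq_j-h_jq_l$, this and (12) at $z=1$ give
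$$
\sum_{j<l}(l-j)|M_{jl}|\le2d\,(\mu_P-\mu_Q),\qquad\sum_{j<l}(l-j)M_{jl}=\mu_P-\mu_Q. \tag{15}
$$

Let $0<\epsilon\le\alpha/2$, and consider an integer $s$ with
$$
m(\mu_P-\epsilon)\le s\le m(\mu_Q+\epsilon). \tag{16}
$$
For every $t$, the number $s/m$ is within $\epsilon$ of the mean of $F$, and that mean lies in $[\alpha,d-\alpha]$. So Lemma 4 applies for large $m$.

The derivative of the tilted mean with respect to $\log z$ is the tilted variance, which is at least $\alpha^2/2$ for $z\in[\frac12,2]$. For small $\epsilon$ and large $m$, the $z$ of Lemma 4 therefore satisfies $|\log z|\le4\epsilon/\alpha^2$. We can thus choose $\epsilon$, $\theta$ and $m_1$, depending only on $d$ and $\alpha$, such that
$$
|z^{j+l}(1+e_{jl})-1|\le\frac1{2d}\qquad\text{for all } j<l \text{ and } m\ge m_1 .
$$
By (15), $\sum_{j<l}M_{jl}N_{jl}\ge0$ for every $t$. By (13), $\Lambda_m(s+1)\ge\Lambda_m(s)$ throughout the range (16).

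Let $S_P$ and $S_Q$ be the sums of the two arms. By Hoeffding's inequality, with probability at least $1-2e^{-2\epsilon^2m/d^2}$ we have both $S_P\ge m(\mu_P-\epsilon)$ and $S_Q\le m(\mu_Q+\epsilon)$. If also $S_Q>S_P$, then every integer between the two sums satisfies (16). In that case $\Lambda_m(S_Q)\ge\Lambda_m(S_P)$, and the pair is not misleading.

Lemma 1 now gives $\Gamma(\pi)\le n^2e^{-2\epsilon^2m/d^2}$ for $m\ge m_1$. Since $\Gamma(\pi)\le1$ always, a larger constant $C$ covers $m<m_1$. ∎

### 6.6 Proof of Theorem 3

Statement 2 implies statement 1.

**Statement 1 implies statement 3.** Apply (12) to $P^m$ and $Q^m$. Monotonicity of $\Lambda_m$ makes every term on the right nonnegative, and some term is positive because $P\ne Q$. The left side equals $mz(PQ)^{m-1}(P'Q-PQ')$. So $P$ tilt-dominates $Q$.

**Statement 3 implies statement 2.** We treat the bulk and the two ends of the range separately.

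*The bulk.* The function
$$
\psi(z)=\frac{\sum_{j<l}(l-j)M_{jl}z^{j+l}}{\sum_{j<l}(l-j)|M_{jl}|z^{j+l}}
$$
is continuous and positive on $(0,\infty)$, by (12). Let $r\ge1$ be the least index with $p_r/q_r\ne p_0/q_0$. Then $M_{jl}=0$ whenever $j<l<r$. So $(0,r)$ is the only pair $j<l$ with $M_{jl}\ne0$ and $j+l\le r$. Hence $\psi(z)\to\operatorname{sign}M_{0r}$ as $z\to0$, and this sign must be $+1$. The same argument at the top level shows that $\psi(z)\to1$ as $z\to\infty$.

Therefore $\theta:=\inf\psi>0$. Apply Lemma 4 with this $\theta$, and with $\alpha$ the smallest probability in $P$ or $Q$. It gives $\sum_{j<l}M_{jl}N_{jl}\ge0$ for every $t$. By (13),
$$
\Lambda_m(s+1)\ge\Lambda_m(s)\qquad\text{for }s_0\le s\le(m-1)d-s_0,
$$
where $s_0$ does not depend on $m$.

*The lower end.* Put $\widetilde P=P/p_0$ and $\widetilde Q=Q/q_0$, with coefficients $\tilde p_j$ and $\tilde q_j$. The corresponding ratio $\widetilde\Lambda_m$ is a constant multiple of $\Lambda_m$. Since $M_{0r}>0$, we have $\widetilde P-\widetilde Q=\gamma z^r+O(z^{r+1})$ for some $\gamma>0$. For fixed $s$ and $m\to\infty$,
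$$
[z^s]\widetilde Q^m\sim(m\tilde q_1)^s/s!,
$$
and likewise for $\widetilde P$.

If $r=1$, then $\widetilde\Lambda_m(s)\to(\tilde p_1/\tilde q_1)^s$, which is strictly increasing in $s$.

If $r\ge2$, expand
$$
\widetilde P^m=\sum_j\binom mj(\widetilde P-\widetilde Q)^j\,\widetilde Q^{m-j}.
$$
Term $j$ contributes $O(m^{s-j(r-1)})$ to the coefficient of $z^s$, and contributes nothing if $jr>s$. Thus $\widetilde\Lambda_m(s)=1$ for $s<r$, while for fixed $s\ge r$,
$$
\widetilde\Lambda_m(s)=1+\frac{\gamma}{\tilde q_1^{\,r}\,m^{r-1}}\Big(\frac{s!}{(s-r)!}+o(1)\Big).
$$
The ratio $s!/(s-r)!$ is positive and strictly increasing in $s\ge r$. In both cases, $\Lambda_m$ is nondecreasing on $\{0,\dots,s_0+d\}$ for all large $m$.

*The upper end.* The reflected polynomial $z^dQ(1/z)$ tilt-dominates $z^dP(1/z)$. Applying the lower-end argument to this pair shows that $\Lambda_m$ is nondecreasing on $\{md-s_0-d,\dots,md\}$ for all large $m$.

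The three ranges cover every step from $s$ to $s+1$. ∎

### 6.7 Proof of Theorem 4

For part 1, apply Theorem 3 to each of the finitely many pairs of distinct distributions in $\mathcal D$. This gives an $m_0$ beyond which all their likelihood ratios are nondecreasing. No pair of arms is then misleading, and Lemma 1 gives $\Gamma(\pi)\le0$.

For part 2, take distinct $P\succeq Q$ in $\mathcal D$ such that $P$ does not tilt-dominate $Q$. Then $\mu_P>\mu_Q$. By Theorem 3, for every $m$ there is an $s$ with $\Lambda_m(s+1)<\Lambda_m(s)$.

On the instance with these two arms, the sums equal $s$ and $s+1$ with positive probability. Given that event, the arm with sum $s$ has distribution $P$ with probability
$$
\frac{\Lambda_m(s)}{\Lambda_m(s)+\Lambda_m(s+1)}>\frac12 .
$$
The policy that keeps only this arm on that event, and only the leader otherwise, has positive gain. ∎
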